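# On the Worst-Case Risk of the Bagged Nearest Neighbor Estimate in High Dimension: Sphere Packing and a Factor of Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biau, Cérou and Guyader showed that, in dimension $d\ge3$, the bagged nearest neighbor estimate attains the minimax rate for Lipschitz regression with bounded noise variance and an arbitrary design in a ball. We determine how far the constant in this result can be improved, when first the sample size and then the dimension tend to infinity. Let $\delta_d$ be the optimal sphere packing density of $\mathbb R^d$. The minimax constant is $(1+o(1))\,\delta_d^{2/d}$, whereas the constant of the best bagged nearest neighbor estimate is $(4+o(1))\,\delta_d^{2/d}$. No deterministic weighting of the ordered neighbors, even with negative weights, lowers the factor 4. To guarantee a given small worst-case risk, the best of these estimates therefore need $2^{d+O(\ln^2d)}$ times as many observations as a minimax estimate.

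*Index Terms* — Bagging, Nearest neighbor estimate, Minimax constant, Lower bounds, Sphere packing.

*AMS Classification*: 62G08, 62C20, 52C17.

# 1 Introduction

## 1.1 Bagging and nearest neighbors

Bagging, due to Breiman [6], averages the predictions that a base rule makes on random resamples of the data. Its effect is best understood when the base rule is the nearest neighbor (1-NN) rule, because the average then has a closed form.

Let $\mathcal D_n=\{(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)\}$ consist of independent copies of a pair $(\mathbf X,Y)$ in $\mathbb R^d\times\mathbb R$. The law $\mu$ of $\mathbf X$ is called the design, and the target is $r(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$. Rank the observations by Euclidean distance to $\mathbf x$, using the index to break ties, and write $(\mathbf X_{(i)}(\mathbf x),Y_{(i)}(\mathbf x))$ for the $i$-th one. By a *weighted nearest neighbor estimate* we mean

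$$r_n(\mathbf x)=\sum_{i=1}^nV_i\,Y_{(i)}(\mathbf x),\tag{1.1}$$

where $V_1,\dots,V_n$ are deterministic real numbers of any sign. The bagged estimate $r_n^\star$ is the mean of the 1-NN prediction over all resamples of size $k_n$, drawn with or without replacement. It has the form (1.1), where $V_i$ is the probability that the $i$-th neighbor comes first in a resample (Biau and Devroye [4], Steele [22]).

Following Biau, Cérou and Guyader [3], we consider the class $\mathcal F$ of distributions for which $\mu$ is carried by a closed ball of radius $\rho$, the function $r$ is $C$-Lipschitz, and $\mathbb V[Y\mid\mathbf X]\le\sigma^2$. Set

$$\mathcal R(r_n)=\sup_{\mathcal F}\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2,\qquad \varepsilon_n=\left(\frac{(\rho C)^d\sigma^2}{n}\right)^{\frac2{d+2}}.$$

Let $R_n\le R_n^{\rm w}\le R_n^\star$ be the infima of $\mathcal R$ over all estimates, over all estimates (1.1), and over all bagged 1-NN estimates of a given resampling type. The minimax risk $R_n$ is of order $\varepsilon_n$ (see Györfi, Kohler, Krzyżak and Walk [11]). The main result of [3] is that $R_n^\star$ is also of order $\varepsilon_n$ when $d\ge3$.

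## 1.2 Constants and sphere packing

For $d\geq3$, only the constant is thus left to improve. At the rate $n^{-2/(d+2)}$ this constant matters, since a factor $A$ in the risk costs a factor $A^{(d+2)/2}$ in the sample size. Optimizing the bound of [3] for resampling without replacement gives a constant that tends to 8 with $d$. Such bounds can be sharpened by volume estimates for nearest neighbor distances (Liitiäinen, Lendasse and Corona [15], Biau and Devroye [5], Chapter 2), but these provide no matching lower bound.

Exact constants are known in other settings, notably for Sobolev ellipsoids (Pinsker [16]) and for the supremum loss (Korostelev [14]). The work closest to our question is that of Samworth [21], on classification under a fixed distribution with smooth densities. He finds the optimal nonnegative weights, shows that the bagging weights are nearly optimal for large $d$, and shows that negative weights improve the rate under extra smoothness. Demirkaya, Fan, Gao, Lv, Vossler and Wang [10] obtain negative weights by combining two bagged estimates. To our knowledge, the high-dimensional behavior of the constants in $R_n$, $R_n^{\rm w}$ and $R_n^\star$ has not been determined.

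We show that all three are governed by sphere packing. Call a set *$t$-separated* if its points are at mutual distances at least $t$, and let $M(t)$ be the largest size of a $t$-separated subset of the closed unit ball. The optimal sphere packing density of $\mathbb R^d$ satisfies

$$\delta_d=\lim_{t\to0}\,(t/2)^dM(t)\tag{1.2}$$

(see Kolmogorov and Tihomirov [13], Rogers [19]). We prove that, for large $d$, every limit point of $R_n/\varepsilon_n$ as $n\to\infty$ is

$$\delta_d^{2/d}\left(1+O\Big(\frac{\ln d}{d}\Big)\right),$$

while every limit point of $R_n^{\rm w}/\varepsilon_n$ or of $R_n^\star/\varepsilon_n$ is

$$4\,\delta_d^{2/d}\left(1+O\Big(\frac{\ln^2 d}{d}\Big)\right).$$

The asymptotic behavior of $\delta_d^{2/d}$ is unknown, but it cancels in the ratio, which tends to 4.

The factor has a simple origin. Suppose that the design sits on a dense packing with spacing $h$, and that each point is observed too rarely to reveal its own value. Independent values $\pm Ch/2$ then force an error of $Ch/2$. This error can be matched, for every design, by using the midrange of the neighboring values. A weighted nearest neighbor estimate, in contrast, can be made to rely almost entirely on a set of small mass where $r$ is off by $Ch$.

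Subsection 2.1 treats the minimax risk, subsection 2.2 the upper bound for bagging, and subsection 2.3 the lower bound for arbitrary weights. Subsection 2.4 compares them. The supporting propositions and two technical lemmas are proved in section 3.

# 2 Constants in the rates of convergence

Rescaling $\mathbf X$ and $Y$ leaves the normalized risks unchanged, so all propositions and proofs take $\rho=C=1$. We write

$$s=(\sigma^2/n)^{\frac1{d+2}},\qquad a=s^d,\qquad\text{so that}\qquad\varepsilon_n=s^2,\qquad\sigma^2/n=as^2 .$$

The constants in $O(\cdot)$ are absolute, and "$d$ large" means larger than an absolute constant. From now on, $o(\cdot)$ refers to $n\to\infty$ with $d$ and $\sigma$ fixed, uniformly over $\mathcal F$. Open and closed balls are denoted by $\mathcal B$ and $\bar{\mathcal B}$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Comparing volumes gives

$$t^{-d}\le M(t)\le(1+2/t)^d,\qquad\text{hence}\qquad 1/4\le\delta_d^{2/d}\le1.\tag{2.1}$$

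In the lower bounds the noise is Gaussian with variance $\sigma^2$. There we define $r$ only on a finite set, since a 1-Lipschitz function on a subset extends to a 1-Lipschitz function on $\mathbb R^d$.

## 2.1 The minimax risk

**Theorem 2.1** *There is an absolute constant $c$ such that, for $d$ large and all $\rho,C,\sigma>0$,*

$$\Big(1-\frac{c\ln d}d\Big)\delta_d^{2/d}\le\liminf_{n\to\infty}\frac{R_n}{\varepsilon_n}\le\limsup_{n\to\infty}\frac{R_n}{\varepsilon_n}\le\Big(1+\frac{c\ln d}d\Big)\delta_d^{2/d}.$$

The upper bound starts from a noiseless statement. Given $h>0$ and $\mathbf X_1,\dots,\mathbf X_m$, let $I(\mathbf x)=\{i\le m:\|\mathbf X_i-\mathbf x\|<h\}$. For $y\in\mathbb R^m$, define

$$\operatorname{mid}_y(\mathbf x)=\frac12\Big(\max_{i\in I(\mathbf x)}y_i+\min_{i\in I(\mathbf x)}y_i\Big),$$

with the value 0 when $I(\mathbf x)$ is empty.

**Proposition 2.1** *For every distribution in $\mathcal F$, if $y_i=r(\mathbf X_i)$ for $i\le m$, then*

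$$\mathbb P\Big(|\operatorname{mid}_y(\mathbf X)-r(\mathbf X)|>\frac h2\Big)\le\frac{2M(h)}{m+1}.$$

Predicting by a midpoint is classical in optimal recovery (Traub and Woźniakowski [23]). Proposition 2.1 is also in the spirit of the noiseless prediction bound of Bartlett and Long [2], which is stated in terms of a scale-sensitive dimension.

The values $r(\mathbf X_i)$ are not observed, so we list all their possible discretizations and select among the resulting functions. The next proposition shows that a short list suffices.

**Proposition 2.2** *Let $d\ge5$, $h=2s(d^4\delta_d)^{1/d}$ and $m=dM(h)$. For $n$ large, one can construct from the first $m$ observations a finite family $\mathcal G$ of bounded functions such that*

*(i) $|f-g|\le2\sigma$ everywhere, for all $f,g\in\mathcal G$;*

*(ii) $\ln\operatorname{Card}(\mathcal G)=O(m\ln d)$;*

*(iii) for every distribution in $\mathcal F$,*

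$$\mathbb E\min_{f\in\mathcal G}\|f-r\|_\mu^2\le\big(1+O(1/d)\big)\frac{h^2}4+o(s^2).$$

**Proof of Theorem 2.1** For the upper bound, take $h$, $m$ and $\mathcal G$ as in Proposition 2.2. By (1.2), $ma\to d^{-3}$, so $m=o(n)$. Condition on the first $m$ observations and apply technical Lemma 3.1 to the other $n-m$, with $\eta=1/d$. The selected function $\hat f$ satisfies

$$\mathbb E\|\hat f-r\|_\mu^2\le\big(1+O(1/d)\big)\frac{h^2}4+O(d\ln d)\,\frac{m\sigma^2}{n}+o(s^2).$$

Here $h^2/4=d^{8/d}\delta_d^{2/d}s^2$ and $m\sigma^2/n=(d^{-3}+o(1))s^2$. The upper bound follows, in view of (2.1).

For the lower bound we use Assouad's method. Take $h=2s(\delta_d/d^2)^{1/d}\le2s$ and $N=M(h)$, so that $Na\to d^2$. Let $\mu$ be uniform on an $h$-separated set of $N$ points in the unit ball, and let $r$ take independent uniform values $\pm h/2$ at these points.

Fix one point and the signs at all the others, and let $P_+$ and $P_-$ be the two possible laws of $\mathcal D_n$. Their Kullback–Leibler divergence is $nh^2/(2N\sigma^2)\le2/(Na)$. By Pinsker's inequality, their total variation distance is at most $(Na)^{-1/2}$. Hence, for any statistic $T$,

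$$\frac12\mathbb E_+\Big(T-\frac h2\Big)^2+\frac12\mathbb E_-\Big(T+\frac h2\Big)^2\ge\frac{h^2}4\int\min(\mathrm dP_+,\mathrm dP_-)\ge\frac{h^2}4\big(1-(Na)^{-1/2}\big).$$

Averaging over the points and the signs gives $\liminf R_n/s^2\ge(1-1/d)\,d^{-4/d}\,\delta_d^{2/d}$. ■

## 2.2 Bagging with or without replacement

In [3], nearest neighbor distances are controlled by covering radii. The right constant requires packing numbers instead. The exchangeability argument is the familiar one (see [5, 15]).

**Proposition 2.3** *If $\mu$ is carried by a ball of radius 1, then for $1\le i\le n$ and $t>0$,*

$$\mathbb P\big(\|\mathbf X_{(i)}(\mathbf X)-\mathbf X\|\ge t\big)\le\frac{i\,M(t)}{n+1}.$$

*If moreover $d\ge3$ and $i/n\to0$, then, uniformly in $\mu$,*

$$\mathbb E\|\mathbf X_{(i)}(\mathbf X)-\mathbf X\|^2\le(1+o(1))\,\frac{4d}{d-2}\Big(\frac{i\,\delta_d}n\Big)^{2/d}.$$

**Theorem 2.2** *Let $d\ge3$ and $k_n=\big\lceil d^{-1}(\rho^2C^2n/\sigma^2)^{d/(d+2)}\big\rceil$. For both resampling types,*

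$$\limsup_{n\to\infty}\frac{\mathcal R(r_n^\star)}{\varepsilon_n}\le\frac1d+\frac{4d}{d-2}(d\,\delta_d)^{2/d}=4\,\delta_d^{2/d}\Big(1+O\Big(\frac{\ln d}d\Big)\Big).$$

**Proof of Theorem 2.2** Write $k=k_n=\lceil1/(da)\rceil$, and let $D^\star$ be the distance from $\mathbf X$ to the closest point of one resample. A given observation belongs to a resample with probability at most $k/n$, so $\sum_iV_i^2\le\max_iV_i\le k/n$. As in [3], the variance/bias decomposition and Jensen's inequality give

$$\mathbb E[r_n^\star(\mathbf X)-r(\mathbf X)]^2\le\frac{\sigma^2k}n+\mathbb E(D^\star)^2 .$$

The first term is $(1+o(1))s^2/d$. Without replacement, the second is bounded by Proposition 2.3 with $i=1$ and sample size $k$, which gives the result.

With replacement, let $k'$ be the number of distinct indices drawn. Then $k-k'$ is stochastically dominated by a binomial variable with parameters $k$ and $k/n$, and $k/n\to0$. For fixed $\theta\in(0,1)$, Chebyshev's inequality gives $\mathbb P(k'<(1-\theta)k)=o(1/k)=o(s^2)$. On this event we use $D^\star\le2$. On its complement we apply Proposition 2.3 conditionally on the indices. Letting $\theta\to0$ completes the proof. ■

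## 2.3 Weighted nearest neighbor estimates

We now show that no choice of weights does appreciably better. Let $U_{(1)}\le\dots\le U_{(n)}$ be the order statistics of $n$ independent uniform variables on $[0,1]$. To the weights in (1.1) we associate the polynomial

$$S(u)=\sum_{i=1}^nV_i\,\mathbb P(U_{(i)}\le u),\qquad0\le u\le1.$$

Suppose that $\mu$ has finite support. The *profile* of a set $A$ seen from $\mathbf x$ is the function $g:(0,\infty)\to[0,1]$ given by

$$g(u)=\mathbb P\big(\mathbf X\in A\;\big|\;\|\mathbf X-\mathbf x\|=t\big)\qquad\text{when}\quad\mu(\mathcal B(\mathbf x,t))<u\le\mu(\bar{\mathcal B}(\mathbf x,t)),$$

and by $g(u)=0$ for $u>1$. The distances $\|\mathbf X_j-\mathbf x\|$ determine the ranks, and they can be generated as quantile transforms of uniform variables. Conditioning on them therefore gives

$$\mathbb E\sum_{i=1}^nV_i\,\mathbf 1_{[\mathbf X_{(i)}(\mathbf x)\in A]}=\sum_{i=1}^nV_i\,\mathbb E\,g(U_{(i)})=\int_0^1S'(u)g(u)\,\mathrm du.\tag{2.2}$$

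Our first step shows that, for any competitive estimate, $S$ is near 0 well below $a$ and near 1 well above it.

**Proposition 2.4** *If an estimate (1.1) satisfies $\mathcal R(r_n)\le4s^2$, then $S(1)=1$ and, for $0<u\le1$,*

$$|S(u)|\le2\,(u/a)^{1/2},\qquad|1-S(u)|\le12\,(a/u)^{1/d}.$$

The second bound decays slowly, so the weights may still be spread over ranks whose ratio is exponential in $d$ or larger. We need a design that misleads the estimate at all these ranks at once. It must also be nearly as dense as an optimal packing, whose structure is unknown. The next proposition provides such a design.

**Proposition 2.5** *Let $d$ be large, and let $n$ be large in terms of $d$ and $\sigma$. There exist numbers*

$$\gamma=2s\,\delta_d^{1/d}\Big(1-O\Big(\frac{\ln^2d}d\Big)\Big),\qquad u_1\in\big[(d^4/20)^da,\,1\big],$$

*a unit vector $\mathbf z$, and a finitely supported probability measure $\mu$ on the unit ball, whose support is partitioned into blocks and whose support points are each labeled "ordinary" or "hub", such that:*

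*(i) Ordinary points are at distance at least $\gamma$ from hubs, and distinct blocks are at distance at least $2\gamma$. The distance from $\mathbf z$ to the support exceeds $\gamma$ and the diameter of every block.*

*(ii) There is a set $G$ of ordinary points, with $\mu(G)\ge1-4/d$, such that for all $\mathbf x\in G$ and $t\ge0$ with $\mu(\mathcal B(\mathbf x,t))<u_1$,*

$$\mu\big(\bar{\mathcal B}(\mathbf x,t)\setminus H_{\mathbf x}\big)\le d^{-4}\mu(\mathcal B(\mathbf x,t))+d^{-6}a,$$

*where $H_{\mathbf x}$ is the set of hubs in the block of $\mathbf x$.*

Thus the hubs have total mass at most $4/d$, yet they make up almost all of every relevant ball around a typical point. We borrow the word from the study of hubness by Radovanović, Nanopoulos and Ivanović [18].

**Theorem 2.3** *There is an absolute constant $c$ such that, for $d$ large and all $\rho,C,\sigma>0$,*

$$\liminf_{n\to\infty}\frac{R_n^{\rm w}}{\varepsilon_n}\ge4\,\delta_d^{2/d}\Big(1-\frac{c\ln^2d}d\Big).$$

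**Proof of Theorem 2.3** Fix real weights. Since $\delta_d\le1$, we may assume $\mathcal R(r_n)\le4s^2$, so that Proposition 2.4 applies.

Take the objects of Proposition 2.5, and give each block an independent uniform sign. On the hubs of a block, let $r$ equal $\gamma$ times its sign. At ordinary points and at $\mathbf z$, let $r=0$. By (i), $r$ is 1-Lipschitz.

To prevent oscillating weights from exploiting particular ranks, we also randomize the design. Let $\tau$ have a continuously differentiable density $\kappa$ supported in $[1,1+1/d]$, with $\kappa=O(d)$ and $|\kappa'|=O(d^2)$. The design is

$$\mu_\tau=\tau^{-1}\mu+(1-\tau^{-1})\operatorname{Dirac}(\mathbf z).$$

Fix $\mathbf x\in G$, and let $g$ be the profile of $H_{\mathbf x}$ seen from $\mathbf x$ under $\mu$. The whole block of $\mathbf x$ is closer to $\mathbf x$ than $\mathbf z$ is, so the profile under $\mu_\tau$ is $u\mapsto g(\tau u)$. The bias at $\mathbf x$ is a linear form in the signs. By (2.2), the sign of the block of $\mathbf x$ has coefficient $\gamma A(\mathbf x,\tau)$, where

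$$A(\mathbf x,\tau)=\int_0^1S'(u)g(\tau u)\,\mathrm du.$$

We average the squared bias over the signs and over $\tau$. Jensen's inequality gives

$$\mathcal R(r_n)\ge\frac{\gamma^2}{1+1/d}\int_G\big[\mathbb E_\tau A(\mathbf x,\tau)\big]^2\mu(\mathrm d\mathbf x).\tag{2.3}$$

It remains to prove that $\mathbb E_\tau A(\mathbf x,\tau)=1+O(1/d)$. Set

$$\varphi(u)=\mathbb E_\tau[1-g(\tau u)]=\frac1u\int\kappa(v/u)(1-g(v))\,\mathrm dv,\qquad\chi(u)=\frac1{2u}\int_0^{2u}(1-g(v))\,\mathrm dv.$$

Both functions take values in $[0,1]$. Since $1-g\ge0$, the formula for $\varphi$ and its derivative give

$$\varphi(u)+u|\varphi'(u)|=O(d^2)\,\chi(u).$$

For $u\le u_1/2$, choose $t$ with $\mu(\mathcal B(\mathbf x,t))<2u\le\mu(\bar{\mathcal B}(\mathbf x,t))$. Then $2u\chi(u)\le\mu(\bar{\mathcal B}(\mathbf x,t)\setminus H_{\mathbf x})$, and (ii) yields

$$\chi(u)\le d^{-4}+\min\big(1,\,d^{-6}a/u\big),\qquad u\le u_1/2.\tag{2.4}$$

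Note that $a\le u_1/2$. As $S(0)=0$ and $S(1)=1$, integration by parts on $(0,a]$ and on $[a,1]$ gives

$$1-\mathbb E_\tau A(\mathbf x,\tau)=\int_0^1S'\varphi=\varphi(a)-\int_0^aS\varphi'+\int_a^1(1-S)\varphi'.$$

By Proposition 2.4, the absolute value of the right-hand side is at most

$$O(d^2)\left[\chi(a)+\int_0^a\Big(\frac ua\Big)^{1/2}\chi(u)\frac{\mathrm du}u+\int_a^1\Big(\frac au\Big)^{1/d}\chi(u)\frac{\mathrm du}u\right].$$

By (2.4), $\chi(a)\le2d^{-4}$, and the first integral is at most $2d^{-4}+4d^{-3}$. In the second integral, the range $[a,u_1/2]$ contributes at most $2d^{-3}$, again by (2.4). The range $[u_1/2,1]$ contributes at most $d(2a/u_1)^{1/d}\le40d^{-3}$. The bracket is therefore $O(d^{-3})$, and (2.3) gives $\mathcal R(r_n)\ge(1-O(1/d))\gamma^2$.

The threshold on $n$ in Proposition 2.5 does not depend on the weights, so the theorem follows. ■

## 2.4 Comparison

Let $n(\epsilon)$, $n^{\rm w}(\epsilon)$ and $n^\star(\epsilon)$ be the smallest sample sizes at which $R_n$, $R_n^{\rm w}$ and $R_n^\star$ are at most $\epsilon$.

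**Corollary 2.1** *The following statements hold for both resampling types. They also hold with $R_n^{\rm w}$ and $n^{\rm w}$ in place of $R_n^\star$ and $n^\star$.*

*(i) We have*

$$\lim_{d\to\infty}\liminf_{n\to\infty}\frac{R_n^\star}{R_n}=\lim_{d\to\infty}\limsup_{n\to\infty}\frac{R_n^\star}{R_n}=4.$$

*(ii) For $d$ large, and $\epsilon$ small enough in terms of $d,\rho,C,\sigma$,*

$$n(\epsilon)=e^{O(\ln d)}\,\delta_d\,\frac{(\rho C)^d\sigma^2}{\epsilon^{(d+2)/2}},\qquad\frac{n^\star(\epsilon)}{n(\epsilon)}=2^{\,d+O(\ln^2d)}.$$

**Proof of Corollary 2.1** Statement (i) follows from Theorems 2.1–2.3 and $R_n^{\rm w}\le R_n^\star$. For (ii), the three sample sizes tend to infinity as $\epsilon\to0$, because $R_n>0$ for every $n$. It then suffices to raise the bounds of the theorems to the power $(d+2)/2$ and to use (2.1). ■

We close this section with four remarks.

1. Kabatiansky and Levenshtein [12] proved that $\limsup_d d^{-1}\log_2\delta_d\le-0.599$. With (2.1), the minimax constant therefore lies asymptotically in $[1/4,\,0.436]$, and the bagging constant in $[1,\,1.744]$. Every improved bound on the packing exponent transfers to these constants. Conversely, by Corollary 2.1(ii), the sample complexity of $\mathcal F$ determines $\delta_d$ up to a polynomial factor.

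2. The ordinary nearest neighbor estimate with $\lceil dna\rceil$ neighbors also satisfies the bound of Theorem 2.2. Its variance term is at most $s^2/d$, and Proposition 2.3 bounds its bias. To first order in high dimension, neither bagging nor negative weights improve on it in the worst case.

3. By Jensen's inequality, Theorem 2.3 extends to randomized estimates whose conditional mean given the data has the form (1.1). This covers bagging with finitely many rounds, and averages of nearest neighbor estimates over a random split of the sample, as studied by Ryu and Kim [20].

4. The sample size tends to infinity before the dimension, and our threshold on $d$ is very large. The unfavorable designs are discrete and depend on $n$, so there is no conflict with the fixed-distribution results of [10, 21]. Theorem 2.3 does not cover weights chosen from the data. The estimate behind Theorem 2.1 involves an exhaustive search and is not meant for practical use.

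# 3 Proofs

## 3.1 Proof of Proposition 2.1

Put $\mathbf X_{m+1}=\mathbf X$. Call $i\le m+1$ a *peak* if $r(\mathbf X_j)<r(\mathbf X_i)$ for every $j\ne i$ with $\|\mathbf X_j-\mathbf X_i\|<h$. Define a *pit* by reversing the inequality between the values of $r$.

Two peaks cannot be at distance less than $h$, so there are at most $M(h)$ peaks. The same holds for pits. By exchangeability, $m+1$ is a peak or a pit with probability at most $2M(h)/(m+1)$.

If it is neither, then $I(\mathbf X)$ is nonempty and the Lipschitz condition gives

$$0\le\max_{i\in I(\mathbf X)}y_i-r(\mathbf X)\le h,\qquad-h\le\min_{i\in I(\mathbf X)}y_i-r(\mathbf X)\le0.$$

The average of these two differences lies in $[-h/2,h/2]$. ■

## 3.2 Proof of Proposition 2.2

Recall that $ms^d\to d^{-3}$. We take $n$ so large that $h\le1/2$ and $m<n$.

*A coarse approximation.* The ball $Q=\bar{\mathcal B}(\mathbf X_1,2)$ contains the support of $\mu$. Let $\bar Y$ be the mean of $Y_1,\dots,Y_m$, and let $\mathcal E$ be the event $|\bar Y-\mathbb EY|\le1$. By Chebyshev's inequality, $\mathbb P(\mathcal E^c)\le(\sigma^2+4)/m=o(s^2)$. On $\mathcal E$ we have $|r-\bar Y|\le5$ throughout $Q$.

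We use the counting argument of [13]. Take a maximal $8h$-separated subset of $Q$. It has at most $(1+1/(2h))^d\le h^{-d}$ points, and the open balls of radius $8h$ around them cover $Q$. Since $Q$ is connected, so is the graph joining those points that are at distance less than $16h$.

Consider a 1-Lipschitz function on $Q$ that stays within 5 of $\bar Y$. Round its values at these points down to multiples of $16h$, and extend the result to $Q$ by the nearest point rule. The uniform error is at most $24h$. Along an edge of the graph, the rounded values differ by at most one step. Following a spanning tree, we see that the family $\mathcal G_0$ of all functions obtained in this way satisfies

$$\operatorname{Card}(\mathcal G_0)\le(2+1/h)\,3^{h^{-d}}.$$

*Refinement by midranges.* Let $g\in\mathcal G_0$, and let $y\in\mathbb R^m$ be such that each $y_i-g(\mathbf X_i)$ is a multiple of $h/d$ in $[-24h,24h]$. For $\mathbf x\in Q$, let $f_{g,y}(\mathbf x)$ be the projection of $\operatorname{mid}_y(\mathbf x)$ onto $[g(\mathbf x)-24h,\,g(\mathbf x)+24h]$. Set $f_{g,y}=0$ outside $Q$.

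There are at most $\operatorname{Card}(\mathcal G_0)(48d+1)^m$ such functions. Since $m\ge h^{-d}$ by (2.1), the logarithm of this number is $O(m\ln d)$.

On $\mathcal E$, choose $g$ within $24h$ of $r$ on $Q$, choose $y$ with $|y_i-r(\mathbf X_i)|\le h/d$, and write $f^\circ=f_{g,y}$. The interval of projection contains $r(\mathbf x)$. Hence $|f^\circ-r|\le\min(48h,|\operatorname{mid}_y-r|)$ on $Q$. Moving each $y_i$ by at most $h/d$ moves the midrange by at most $h/d$, so Proposition 2.1 gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|f^\circ-r\|_\mu^2\big]\le\Big(\frac h2+\frac hd\Big)^2+\frac2d(48h)^2=\big(1+O(1/d)\big)\frac{h^2}4.\tag{3.1}$$

*Localization.* Let $p$ be the bagged 1-NN estimate without replacement, built on the first $m$ observations with resample size $k=\lceil\sqrt m\rceil$. Let $\Pi f(\mathbf x)$ be the projection of $f(\mathbf x)$ onto $[p(\mathbf x)-\sigma,\,p(\mathbf x)+\sigma]$. The family $\mathcal G=\{\Pi f_{g,y}\}$ satisfies (i) and (ii).

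Set $e=|\Pi r-r|=(|p-r|-\sigma)_+$. Let $\tilde p$ be the same estimate as $p$, computed from the noiseless responses $r(\mathbf X_i)$. Let $D^\star\le2$ be the distance from $\mathbf X$ to one resample, and let $\mathbb E^\star$ denote expectation over the resample. Then

$$e(\mathbf X)\le|p(\mathbf X)-\tilde p(\mathbf X)|+\mathbb E^\star(D^\star-\sigma)_+ .$$

The first term has second moment at most $\sigma^2k/m$. Jensen's inequality and the first part of Proposition 2.3 therefore give

$$\mathbb E\,e(\mathbf X)^2\le\frac{2\sigma^2k}m+\frac{8M(\sigma)}k=o(s^2),$$

because $m^{-1/2}$ is of order $s^{d/2}$ and $d\ge5$.

On $\mathcal E$ we have $|\Pi f^\circ-r|\le|f^\circ-r|+e$. On $\mathcal E^c$, every $f\in\mathcal G$ satisfies $|f-r|\le2\sigma+e$. Statement (iii) follows from (3.1), the bound on $\mathbb P(\mathcal E^c)$ and Minkowski's inequality. ■

## 3.3 Proof of Proposition 2.3

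Among $\mathbf X_1,\dots,\mathbf X_n,\mathbf X$, call an observation isolated if fewer than $i$ of the others are at distance less than $t$ from it. Repeatedly select an isolated observation and discard those at distance less than $t$ from it. Each step uses up at most $i$ observations, and the selected points are $t$-separated. So at most $iM(t)$ observations are isolated, and exchangeability gives the first claim.

Put $\beta=(i/n)^{1/d}$. Integrating the tail bound with $t=\beta v$, we obtain

$$\beta^{-2}\,\mathbb E\|\mathbf X_{(i)}(\mathbf X)-\mathbf X\|^2\le\int_0^{2/\beta}2v\min\big(1,\beta^dM(\beta v)\big)\,\mathrm dv.$$

By (2.1), the integrand is at most $2v\min(1,(4/v)^d)$, which is integrable for $d\ge3$. By (1.2) and dominated convergence, the integral tends to

$$\int_0^\infty2v\min\big(1,\delta_d(2/v)^d\big)\,\mathrm dv=\frac{4d}{d-2}\,\delta_d^{2/d}.\qquad\blacksquare$$

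## 3.4 Proof of Proposition 2.4

The class $\mathcal F$ allows arbitrarily large constant regression functions. A finite worst-case risk thus forces $S(1)=\sum_iV_i=1$.

Taking $r=0$ gives $\sigma^2\sum_iV_i^2\le4s^2$. Let $B$ be binomial with parameters $n$ and $u$. Then $S(u)=\mathbb E\sum_{i\le B}V_i$, and the Cauchy–Schwarz inequality gives

$$|S(u)|\le\Big(\sum_iV_i^2\Big)^{1/2}\,\mathbb E\sqrt B\le\frac{2s}\sigma\sqrt{nu}=2\sqrt{u/a}.$$

Next, set $J=\lfloor1/u\rfloor$ and $t=(u/2)^{1/d}$. By (2.1), the unit ball contains a $t$-separated set of $J+1\le2/u$ points. Give mass $u$ to $J$ of them and the remaining mass to the last one. Let $r$ take independent uniform values $\pm t/2$ at these points.

At a point of mass $u$, the expected total weight of the observations located at that point is $S(u)$, by (2.2). The squared bias there, averaged over the signs, is thus at least $(1-S(u))^2t^2/4$. Since $Ju\ge1/2$,

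$$4s^2\ge\mathcal R(r_n)\ge\frac{(1-S(u))^2\,t^2}8 .$$

Hence $|1-S(u)|\le\sqrt{32}\,(2a/u)^{1/d}\le12\,(a/u)^{1/d}$. ■

## 3.5 Proof of Proposition 2.5

Let $q=O(\ln d)$, $\nu_0$ and $\nu_1$ be given by technical Lemma 3.2, and identify $\mathbb R^q$ with the last $q$ coordinates of $\mathbb R^d$. The plan is to thin an optimal packing so as to free these coordinates, and then to attach a copy of $\nu_0$ or $\nu_1$ to the remaining points. Set

$$h=2s\Big(\frac{\delta_d}{8\,d^{7q+8}}\Big)^{1/d},\qquad\gamma=h\sqrt{1-1/d},\qquad\ell=d^4h,\qquad L=d^6h,\qquad u_1=(\ell/10)^d.$$

Then $\gamma$ has the stated form. For $d$ large, $h\ge s/2$ by (2.1), so $u_1\ge(d^4/20)^da$. For $n$ large, $\ell\le1$ and hence $u_1\le1$.

*Step 1: thinning.* By (1.2), for $n$ large the ball $\bar{\mathcal B}(0,1-d^7h)$ contains an $h$-separated set of at least $\frac12\delta_d(2/h)^d$ points. Consider the boxes

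$$\mathbf b+[0,(1-1/d)L]^{d-q}\times[0,h/d]^q,\qquad\mathbf b\in\mathbf b_0+L\mathbb Z^d.$$

They cover a fraction at least $\frac14d^{-7q}$ of space. Averaging over $\mathbf b_0$, we find a translation for which they contain

$$N\ge\tfrac18\,d^{-7q}\,\delta_d\,(2/h)^d=d^8/a$$

of the points. Keep only these, and replace the last $q$ coordinates of each by those of the corner $\mathbf b$ of its box. We call the resulting points *sites*.

Each point has moved by at most $h$. Two sites of the same box differ only in their first $d-q$ coordinates, and their squared distance is at least $h^2-qh^2/d^2\ge\gamma^2$.

*Step 2: marking.* For each site $\mathbf y$, list the other sites of its box as $\mathbf y_1,\mathbf y_2,\dots$, in order of nondecreasing distance from $\mathbf y$. Then mark each site independently with probability $1/2$. Call $\mathbf y$ *good* if it is unmarked and if, for every index $j>d$ in its list, at least $j/4$ of $\mathbf y_1,\dots,\mathbf y_j$ are marked.

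By Hoeffding's inequality, a site is good with probability at least

$$\frac12\Big(1-\sum_{j>d}e^{-j/8}\Big)\ge\frac13.$$

Fix a marking with at least $N/3$ good sites.

*Step 3: the design.* For $i\in\{0,1\}$, let $\nu_i^{\mathbf y}$ be the image of $\nu_i$ under $\mathbf v\mapsto\mathbf y+\ell\mathbf v$. Define

$$\mu=\frac1Z\Big(\sum_{\mathbf y\text{ good}}\nu_0^{\mathbf y}+\frac1d\sum_{\mathbf y\text{ marked}}\nu_1^{\mathbf y}\Big),$$

where $Z\ge N/3$ is the normalizing constant. The atoms of the first sum are the ordinary points, and those of the second are the hubs. A block consists of the atoms attached to the sites of one box. The hubs have total mass at most $3/d$.

Within a block, an ordinary point and a hub are attached to different sites, so their first $d-q$ coordinates are at distance at least $\gamma$. Distinct blocks are at distance at least

$$\min(L/d,\,L-18\ell)=d^5h>\max(\ell,2\gamma).$$

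Each block has diameter at most $\sqrt d\,L+18\ell$. The support lies in the unit ball, at distance at least $(d^7-10d^4)h$ from the unit sphere. Hence (i) holds for any unit vector $\mathbf z$.

*Step 4: the set $G$.* Let $G$ be the set of ordinary points $\mathbf x$ with $\mu(\bar{\mathcal B}(\mathbf x,\ell))\ge u_1$. By (2.1), the unit ball is covered by at most $(5/\ell)^d$ balls of radius $\ell/2$. If one of them contains a point $\mathbf x$ with $\mu(\bar{\mathcal B}(\mathbf x,\ell))<u_1$, then its own mass is less than $u_1$. Consequently

$$\mu(G)\ge1-3/d-2^{-d}\ge1-4/d.$$

*Step 5: the hubs dominate.* Let $\mathbf x=\mathbf y+\ell\mathbf v\in G$, where $\mathbf y$ is good and $\mathbf v$ is an atom of $\nu_0$. If $\mu(\mathcal B(\mathbf x,t))<u_1$, then $t\le\ell$, so $\bar{\mathcal B}(\mathbf x,t)$ meets only the block of $\mathbf x$. For $\mathbf v'\in\mathbb R^q$,

$$\|\mathbf x-(\mathbf y_j+\ell\mathbf v')\|^2=\|\mathbf y-\mathbf y_j\|^2+\ell^2\|\mathbf v-\mathbf v'\|^2 .$$

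For the indices $j$ with $\|\mathbf y-\mathbf y_j\|\le t$, put

$$t_j=\ell^{-1}\sqrt{t^2-\|\mathbf y-\mathbf y_j\|^2}\in[0,1],\qquad c_j=\nu_1(\mathcal B(\mathbf v,t_j)).$$

There are at most $(1+2\ell/\gamma)^d\le d^{7d}$ such indices. Put $c_j=0$ for the others, so that the sequence $(c_j)$ is nonincreasing.

We bound the contribution of each of $\mathbf y,\mathbf y_1,\dots,\mathbf y_d$ by 1, and apply Lemma 3.2 at the other sites. This gives

$$Z\,\mu\big(\bar{\mathcal B}(\mathbf x,t)\setminus H_{\mathbf x}\big)\le d+2+2d^{-6}\sum_{j>d}c_j.$$

Since $\mathbf y$ is good, for every $j$ the number $(j-d)_+$ is at most four times the number of marked sites among $\mathbf y_1,\dots,\mathbf y_j$. Summation by parts yields

$$\sum_{j>d}c_j\le4\sum_{j:\ \mathbf y_j\text{ marked}}c_j\le4dZ\,\mu(\mathcal B(\mathbf x,t)).$$

As $Z\ge d^8/(3a)$, we conclude that

$$\mu\big(\bar{\mathcal B}(\mathbf x,t)\setminus H_{\mathbf x}\big)\le\frac{3(d+2)}{d^8}\,a+\frac8{d^5}\,\mu(\mathcal B(\mathbf x,t)).$$

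This implies (ii) for $d\ge8$. ■

## 3.6 Two technical lemmas

The first lemma selects from a finite family, with leading constant close to 1, under a variance assumption only. It uses the min-max truncation method of Audibert and Catoni [1], with the influence function of Catoni [7].

**Lemma 3.1** *Let $\mathcal G$ be a finite family of bounded functions such that $|f-g|\le2\sigma$ for all $f,g\in\mathcal G$, and let $0<\eta<1$. From $n'$ observations one can select $\hat f\in\mathcal G$ so that, for every distribution in $\mathcal F$,*

$$(1-\eta)\,\mathbb E\|\hat f-r\|_\mu^2\le(1+3\eta)\min_{f\in\mathcal G}\|f-r\|_\mu^2+\frac{16\sigma^2\ln\operatorname{Card}(\mathcal G)}{\eta\,n'}.$$

**Proof of Lemma 3.1** Write $e_f=\|f-r\|_\mu^2$ and $W(f,g)=(Y-f(\mathbf X))^2-(Y-g(\mathbf X))^2$. Then $\mathbb EW(f,g)=e_f-e_g$. With all functions evaluated at $\mathbf X$,

$$\begin{aligned}\mathbb E[W(f,g)^2\mid\mathbf X]&\le(f-g)^2\big[4\sigma^2+(2r-f-g)^2\big]\\&\le4\sigma^2\big[(f-g)^2+(2r-f-g)^2\big]=8\sigma^2\big[(f-r)^2+(g-r)^2\big].\end{aligned}$$

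The function $\psi(t)=\operatorname{sign}(t)\ln(1+|t|+t^2/2)$ is odd and satisfies $e^{\psi(t)}\le1+t+t^2/2$ on $\mathbb R$. Set $\lambda=\eta/(4\sigma^2)$ and

$$T(f,g)=\sum_{i=1}^{n'}\psi(\lambda W_i(f,g)),$$

where $W_i$ is computed from the $i$-th observation. Let $\hat f$ minimize $\max_gT(f,g)$ over $f\in\mathcal G$.

The two moment bounds give $\mathbb E\,e^{T(f,g)}\le\exp\big(n'\lambda[(1+\eta)e_f-(1-\eta)e_g]\big)$. Therefore the variable

$$\xi=\max_{f,g}\Big\{T(f,g)-n'\lambda\big[(1+\eta)e_f-(1-\eta)e_g\big]\Big\}$$

satisfies $\mathbb E\xi\le\ln\mathbb E\,e^{\xi}\le2\ln\operatorname{Card}(\mathcal G)$. Let $f_0$ minimize $e_f$. By the antisymmetry of $T$ and the choice of $\hat f$,

$$n'\lambda\big[(1-\eta)e_{\hat f}-(1+\eta)e_{f_0}\big]-\xi\le T(\hat f,f_0)\le\max_gT(f_0,g)\le2n'\lambda\eta\,e_{f_0}+\xi.$$

Rearranging and taking expectations proves the lemma. ■

The second lemma is inspired by the counterexamples of Preiss [17] to the differentiation of measures in infinite-dimensional spaces. Such examples were brought to nearest neighbor theory by Cérou and Guyader [8]; see also Collins, Kumari and Pestov [9]. We need the phenomenon to persist down to masses $d^{-7d}$ while using only $O(\ln d)$ coordinates.

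**Lemma 3.2** *For $d\ge9$, there are an integer $q=O(\ln d)$ and finitely supported probability measures $\nu_0,\nu_1$ on the ball $\bar{\mathcal B}(0,9)$ of $\mathbb R^q$ such that, for every atom $\mathbf v$ of $\nu_0$ and every $t\in[0,1]$,*

$$\nu_0(\bar{\mathcal B}(\mathbf v,t))\le2d^{-6}\,\nu_1(\mathcal B(\mathbf v,t))+d^{-7d}.$$

**Proof of Lemma 3.2** Set $K=d^7$, $J=d+9$ and $\lambda=0.9$. Consider words of length at most $J$ over an alphabet of $K$ letters, and write $\alpha|j$ for the prefix of length $j$ of a word $\alpha$. The *type* of a nonempty word consists of its length and its last ten letters (all its letters, if it has fewer than ten).

There are at most $JK^{10}$ types. Assign a unit vector of $\mathbb R^q$ to each type, so that vectors of distinct types have inner product at most $1/200$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this for some $q=O(\ln d)$.

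Let $\mathbf e(\alpha)$ be the vector assigned to the type of $\alpha$, and set

$$\mathbf v_\alpha=\sum_{j=1}^{|\alpha|}\lambda^j\,\mathbf e(\alpha|j),$$

so that $\|\mathbf v_\alpha\|\le9$. Let $\nu_0$ be the law of $\mathbf v_\alpha$ for a uniform word $\alpha$ of length $J$. Let $\nu_1$ be the law of $\mathbf v_\alpha$ when the length is uniform on $\{0,\dots,J-1\}$ and the word is uniform given its length.

Let $\alpha$ and $\beta$ be words of length $J$ whose longest common prefix has length $m\le d-1$. In

$$\mathbf v_\alpha-\mathbf v_\beta=\sum_{j=m+1}^J\lambda^j\big(\mathbf e(\alpha|j)-\mathbf e(\beta|j)\big),$$

delete the terms in which the two types agree. All remaining types are distinct. The terms $j=m+1,\dots,m+10$ remain, since their types record the letter in position $m+1$. Hence

$$\|\mathbf v_\alpha-\mathbf v_\beta\|^2\ge\lambda^{2m}\Big(2\sum_{j=1}^{10}\lambda^{2j}-\frac{18^2}{200}\Big)>5.8\,\lambda^{2m}.\tag{3.2}$$

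If $m\ge1$, we also have

$$\|\mathbf v_\alpha-\mathbf v_{\alpha|(m-1)}\|^2\le\lambda^{2m}\Big(\frac1{1-\lambda^2}+\frac{10^2}{200}\Big)<5.8\,\lambda^{2m}.\tag{3.3}$$

Now let $\mathbf v=\mathbf v_\alpha$ with $|\alpha|=J$, and let $t\le1$. Among the words $\beta$ of length $J$ with $\mathbf v_\beta\in\bar{\mathcal B}(\mathbf v,t)$, choose one whose longest common prefix with $\alpha$ has the smallest length $m$. Then $\nu_0(\bar{\mathcal B}(\mathbf v,t))\le K^{-m}$. If $m\ge d$, this is at most $d^{-7d}$.

Otherwise, (3.2) and $t\le1$ force $m\ge1$. By (3.2) and (3.3), the point $\mathbf v_{\alpha|(m-1)}$ then lies in the open ball $\mathcal B(\mathbf v,t)$. Its $\nu_1$-mass is at least $K^{-(m-1)}/J$, so

$$\nu_0(\bar{\mathcal B}(\mathbf v,t))\le\frac JK\,\nu_1(\mathcal B(\mathbf v,t))\le2d^{-6}\,\nu_1(\mathcal B(\mathbf v,t)).\qquad\blacksquare$$
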